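# A Short Proof of Convergence for a Smooth Sample-Based Approximation of Chance-Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peña-Ordieres, Luedtke, and Wächter proved that their smoothed quantile approximation of a chance-constrained problem is consistent: its optimal value and solutions converge to the true ones as the sample size grows and the smoothing parameter vanishes. We give a direct proof from the strong law of large numbers for Bernoulli trials and one compactness argument. It uses no uniform or epigraphical law of large numbers, no stability theorem, and no subsequences. The same proof allows distributions with atoms and yields an exponential probability bound. We also give short proofs of their theorems on uniform convergence and finite sample feasibility.

## 1. Introduction

We study the chance-constrained problem (CCP)

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad \mathbb P(C(x,\xi)\le 0)\ge 1-\alpha, \tag{1.1}$$

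in which $X\subseteq\mathbb R^n$ is closed, $f$ and $C$ are real valued, $\xi$ is a random vector with values in $\Xi\subseteq\mathbb R^s$, and $\alpha\in(0,1)$. Joint constraints $c_1,\dots,c_m$ are covered by taking $C=\max_j c_j$.

Peña-Ordieres, Luedtke, and Wächter [7] replace the constraint by a smoothed quantile, computed from $N$ samples with a smoothing parameter $\epsilon$. Their main convergence result [7, Theorem 3.5] says that this approximation is consistent with probability one (w.p.1) as $N\to\infty$ and $\epsilon\to0$, with no relation required between the two. Our purpose is to simplify its proof.

### 1.1. Literature Review

For the approximation without smoothing, consistency is due to Pagnoncelli, Ahmed, and Shapiro [6]. They first prove convergence of the empirical constraint function, using laws of large numbers for random functions (see [1]), and then pass to minimizers. Later frameworks also work through convergence of functions. These include epi-convergence under varying measures and integrands [3] and Rockafellian relaxations of chance constraints [9].

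The proof in [7], which is the closest earlier work, follows [6] and has four stages:

1. A uniform law of large numbers [8, Theorem 7.53] controls the sampling error jointly in $(x,\epsilon)$, after continuity at $\epsilon=0$ is verified.
2. A second uniform convergence theorem [8, Theorem 4.91] controls the smoothing error.
3. A cluster point argument and a diagonal sequence give convergence of the optimal values.
4. Convergence of the solutions is left to an adaptation of [8, Theorem 5.3].

The idea we use goes back to Wald's proof of consistency of maximum likelihood [10]: exclude a neighborhood of each wrong point by bounding over a small ball, and then take a finite subcover. Bounds over small balls also underlie the usual proofs of uniform laws of large numbers. We claim no novelty for this device, only for its direct application to the solution set of the smoothed problem.

Finite sample feasibility was studied by Luedtke and Ahmed [5], whose argument is adapted to smoothing in [7]. Yan, Parise, and Bitar [11] simplified the argument of [5] by covering only the infeasible points. We borrow their idea in section 3.2.

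### 1.2. Our Approach

A point can fail to solve (1.1) in two ways. If its objective value is too large, then one strictly feasible point is better than everything near it. If it is infeasible, then one event of probability less than $1-\alpha$ bounds the smoothed constraint everywhere near it. In both cases, the observed frequency of a single event excludes a whole neighborhood, for all small $\epsilon$ at once.

This removes most of the earlier argument. First, we never prove that the constraint functions converge, so stages 1 and 2 reduce to two one-sided comparisons with $1-\alpha$. Second, we treat solutions before values, so stage 3 reduces to continuity of $f$ and stage 4 to a finite subcover. Finally, only finitely many fixed events are involved at each accuracy, so an exponential bound follows immediately.

Section 2 defines the approximation. Section 3 contains the proofs, and section 4 concludes.

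## 2. Approximation of the CCP

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. For each $\epsilon>0$, let $\Gamma_\epsilon:\mathbb R\to[0,1]$ be continuous and nonincreasing, equal to $1$ on $(-\infty,-\epsilon]$ and to $0$ on $[\epsilon,\infty)$. Every smoothing function allowed in [7] has these properties. They imply

$$\mathbb 1(u\le -r)\ \le\ \Gamma_\epsilon(u)\ \le\ \mathbb 1(u<r)\qquad\text{for } 0<\epsilon\le r. \tag{2.1}$$

Define

$$F(t;x)=\mathbb P(C(x,\xi)\le t),\qquad F^N_\epsilon(t;x)=\frac1N\sum_{i=1}^N\Gamma_\epsilon\big(C(x,\xi_i)-t\big).$$

The smoothed quantile $Q^N_\epsilon(x)$ is the smallest root $t$ of $F^N_\epsilon(t;x)=1-\alpha$. (In [7] the parameters are chosen so that there is only one root.) Since $F^N_\epsilon(\cdot\,;x)$ is continuous and nondecreasing from $0$ to $1$, this root exists, and $Q^N_\epsilon(x)\le0$ if and only if $F^N_\epsilon(0;x)\ge1-\alpha$. The approximation in [7] minimizes $f$ over $X$ subject to $Q^N_\epsilon(x)\le0$, so it is the problem

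$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad F^N_\epsilon(0;x)\ge1-\alpha. \tag{2.2}$$

## 3. Convergence and feasibility

Write $v^*$ and $S$ for the optimal value and solution set of (1.1), and $v^N_\epsilon$ and $S^N_\epsilon$ for those of (2.2). Let $\mathbb D(S',S)=\sup_{x\in S'}\operatorname{dist}(x,S)$ and $B_r(x)=\{y\in X:\|y-x\|<r\}$.

For a measurable set $A\subseteq\Xi$, put

$$P(A)=\mathbb P(\xi\in A),\qquad P_N(A)=\frac1N\sum_{i=1}^N\mathbb 1(\xi_i\in A).$$

The strong law of large numbers states that $P_N(A)\to P(A)$ w.p.1 for each fixed $A$.

We say that a statement holds *eventually* if, w.p.1, there are $N_0$ and $\epsilon_0>0$ such that it holds for all $N\ge N_0$ and all $\epsilon\in(0,\epsilon_0]$. If each of finitely many statements holds eventually, then so does their conjunction.

### 3.1. Asymptotic convergence

Our hypotheses are those of [7].

**Assumption 3.1.** The distribution of $C(x,\xi)$ is continuous for every $x\in X$.

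**Assumption 3.2.** The function $C(x,\cdot)$ is measurable for every $x\in X$, and $C(\cdot,\xi)$ is continuous for almost every $\xi$.

After removing a null set from $\Xi$, which w.p.1 contains none of the samples, we may take $C(\cdot,\xi)$ to be continuous for every $\xi\in\Xi$.

**Assumption 3.3.** Some $\bar x\in S$ is a limit of points $z\in X$ with $F(0;z)>1-\alpha$.

**Theorem 3.4** ([7, Theorem 3.5]). *Let $X$ be compact and $f$ continuous, and let Assumptions 3.1–3.3 hold. Then, w.p.1, $v^N_\epsilon\to v^*$ and $\mathbb D(S^N_\epsilon,S)\to0$ as $N\to\infty$ and $\epsilon\to0$.*

*Proof.* **Step 1: A point $z\in X$ with $F(0;z)>1-\alpha$ is eventually feasible for (2.2).**

Assumption 3.1 gives $\mathbb P(C(z,\xi)<0)>1-\alpha$. Hence $E=\{\xi:C(z,\xi)\le-r\}$ has $P(E)>1-\alpha$ for some $r>0$. By (2.1) and the strong law, eventually

$$F^N_\epsilon(0;z)\ \ge\ P_N(E)\ >\ 1-\alpha. \tag{3.1}$$

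Such a point $z$ exists by Assumption 3.3. The feasible set of (2.2) is compact because $F^N_\epsilon(0;\cdot)$ is continuous, so $S^N_\epsilon$ is eventually nonempty.

**Step 2: Each $x\in X\setminus S$ has a deterministic open neighborhood $V_x$ in $X$ that is eventually disjoint from $S^N_\epsilon$.**

Suppose that $f(x)>v^*$. By Assumption 3.3 and continuity of $f$, there is $z\in X$ with $f(z)<f(x)$ and $F(0;z)>1-\alpha$. Take $V_x=\{y\in X:f(y)>f(z)\}$. Eventually $z$ is feasible for (2.2), and then no point of $V_x$ is optimal.

Otherwise $f(x)\le v^*$, and $x\notin S$ forces $F(0;x)<1-\alpha$. Consider the sets

$$A_r(x)=\{\xi: C(y,\xi)<r\text{ for some }y\in B_r(x)\}.$$

They are measurable, since by continuity $y$ may be restricted to a countable dense subset of $B_r(x)$. Again by continuity, they decrease to $\{\xi:C(x,\xi)\le0\}$ as $r\downarrow0$. We can therefore fix $r>0$ with $P(A_r(x))<1-\alpha$. By (2.1) and the strong law, eventually

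$$F^N_\epsilon(0;y)\ \le\ P_N(A_r(x))\ <\ 1-\alpha\qquad\text{for all }y\in B_r(x). \tag{3.2}$$

Take $V_x=B_r(x)$.

**Step 3: Compactness.**

For $\eta>0$, the set $\{x\in X:\operatorname{dist}(x,S)\ge\eta\}$ is a compact subset of $X\setminus S$, so finitely many of the $V_x$ cover it. It is thus eventually disjoint from $S^N_\epsilon$. Taking $\eta=1,\frac12,\frac13,\dots$ gives $\mathbb D(S^N_\epsilon,S)\to0$ w.p.1.

Finally, $f$ is uniformly continuous on $X$, equals $v^*$ on $S$, and equals $v^N_\epsilon$ on the eventually nonempty set $S^N_\epsilon$. Hence $v^N_\epsilon\to v^*$ w.p.1. ∎

One null set serves for the whole double limit. In particular, $\epsilon$ may depend on the sample, provided that it tends to zero. The remaining results are supplements and play no part in the proof above.

**Remark 3.5.** Assumption 3.1 enters only in the first line of Step 1. It can be dropped if Assumption 3.3 is stated with $\mathbb P(C(z,\xi)<0)>1-\alpha$, which extends the theorem to distributions with atoms. Some such condition is needed: if $C\equiv0$, $\Gamma_\epsilon(0)=1/2$, and $\alpha<1/2$, then every point of $X$ is feasible for (1.1) and none is feasible for (2.2).

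**Remark 3.6.** The variant in [7, Remark 2.2] replaces the level $1-\alpha$ in (2.2) by $1-\alpha-b/N$ for a constant $b$. The proof covers it as well, because the frequencies in (3.1) and (3.2) have limits different from $1-\alpha$.

For completeness we also prove the uniform convergence theorem of [7]. The argument is classical bracketing; see, e.g., [2].

**Theorem 3.7** ([7, Theorem 3.4]). *Let Assumptions 3.1 and 3.2 hold, and let $U\subseteq X$ be compact. Then $\sup_{y\in U}|F^N_\epsilon(0;y)-F(0;y)|\to0$ w.p.1 as $N\to\infty$ and $\epsilon\to0$.*

*Proof.* Fix $\eta>0$ and $x\in U$. Let $A_r=A_r(x)$ be as above, and let

$$E_r=\{\xi:C(y,\xi)\le-r\text{ for all }y\in B_r(x)\}.$$

These sets are measurable for the same reason, and they increase to $\{\xi:C(x,\xi)<0\}$ as $r\downarrow0$. By Assumption 3.1, we can fix $r$ with $P(A_r)-P(E_r)<\eta$. For $y\in B_r(x)$ and $\epsilon\le r$,

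$$P_N(E_r)\le F^N_\epsilon(0;y)\le P_N(A_r),\qquad P(E_r)\le F(0;y)\le P(A_r).$$

By the strong law, eventually $|F^N_\epsilon(0;y)-F(0;y)|<\eta$ throughout $B_r(x)$. Cover $U$ by finitely many such balls, and take $\eta=1,\frac12,\frac13,\dots$. ∎

### 3.2. Finite sample guarantees

The results in this section use the following inequality.

**Theorem 3.8** (Hoeffding [4]). *Let $\bar Y$ be the average of $N$ independent random variables with values in $[0,1]$, and let $\kappa>0$. Each of the events $\bar Y\ge\mathbb E\bar Y+\kappa$ and $\bar Y\le\mathbb E\bar Y-\kappa$ has probability at most $e^{-2N\kappa^2}$.*

Using it in place of the strong law gives an exponential form of Theorem 3.4.

**Corollary 3.9.** *Under the hypotheses of Theorem 3.4, for every $\eta>0$ there are constants $J,\kappa,\epsilon_0>0$ with the following property. For every $N$, on an event of probability at least $1-Je^{-2N\kappa^2}$,*

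$$S^N_\epsilon\ne\emptyset\quad\text{and}\quad\mathbb D(S^N_\epsilon,S)\le\eta\qquad\text{for all }\epsilon\in(0,\epsilon_0].$$

*Proof.* For a given $\eta$, the proof of Theorem 3.4 uses (3.1) or (3.2) once for each member of the finite subcover, and (3.1) once more for nonemptiness. Let $G_1,\dots,G_J$ be the deterministic subsets of $\Xi$ that occur. Let $\epsilon_0$ be the least of the corresponding values of $r$, and put $\kappa=\min_j|P(G_j)-(1-\alpha)|>0$.

The conclusion holds whenever every $P_N(G_j)$ lies strictly on the same side of $1-\alpha$ as $P(G_j)$. By Theorem 3.8, each of these $J$ conditions fails with probability at most $e^{-2N\kappa^2}$. ∎

These constants come from compactness and are not explicit. Under a Lipschitz condition, there is an explicit bound for feasibility. Following [7], let $F_\epsilon(t;x)=\mathbb E\,F^N_\epsilon(t;x)$ and

$$X_\alpha=\{x\in X:F(0;x)\ge1-\alpha\},\qquad X^{N,t}_{\epsilon,\delta}=\{x\in X:F^N_\epsilon(-t;x)\ge1-\delta\}.$$

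**Assumption 3.10.** There are $L,D>0$ such that $X$ has diameter at most $D$ in the norm $\|\cdot\|_\infty$, and $C(\cdot,\xi)$ is $L$-Lipschitz on $X$ in this norm for almost every $\xi$.

**Theorem 3.11.** *Let Assumption 3.10 hold, and let $\epsilon,t>0$ and $\delta\in[0,\alpha]$ satisfy*

$$M:=\inf_{x\in X}\big[F(0;x)-F_\epsilon(-t;x)\big]+\alpha-\delta>0.$$

*Then $X^{N,2t}_{\epsilon,\delta}\subseteq X_\alpha$ on an event of probability at least $1-\lceil LD/t\rceil^ne^{-2NM^2}$.*

*Proof.* We adapt the proof of [11, Theorem 2]. Cover $X$ by $\lceil LD/t\rceil^n$ cubes of side at most $t/L$. In each cube that meets $X\setminus X_\alpha$, choose one point $z\in X\setminus X_\alpha$. For such a point,

$$F_\epsilon(-t;z)\le F(0;z)+\alpha-\delta-M<1-\delta-M.$$

By Theorem 3.8 and the union bound, with the stated probability all the chosen points satisfy $F^N_\epsilon(-t;z)<1-\delta$.

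On this event, take any $x\in X\setminus X_\alpha$, and let $z$ be the point chosen in a cube containing $x$. The Lipschitz condition gives $C(x,\xi_i)+2t\ge C(z,\xi_i)+t$ for all $i$. Since $\Gamma_\epsilon$ is nonincreasing,

$$F^N_\epsilon(-2t;x)\le F^N_\epsilon(-t;z)<1-\delta,$$

so $x\notin X^{N,2t}_{\epsilon,\delta}$. ∎

This implies [7, Theorem 3.13]. That result asserts the inclusion for the smaller set $X^{N,2t}_{\epsilon,\delta-\beta}$, where $\beta\in(0,\delta]$, with the larger factor $\lceil1/\beta\rceil\lceil2LD/t\rceil^n$.

## 4. Summary

We proved the consistency theorem of [7], under its original hypotheses, by showing that every nonoptimal point has a neighborhood that the approximate solutions eventually avoid. The only limit theorem for the sample that this requires is the strong law for Bernoulli trials. The argument also accommodates atoms and gives an exponential bound that is uniform over small smoothing parameters. As in [7], the convergence results concern global solutions.
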